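# How Many Logistic Propensity Parameters Can Be Linked? The Exponent 3/4 for Regular Outcome-Free Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linked Bayesian Bootstrap gives calibrated credible intervals for a causal effect when the propensity score has a fixed number $q$ of parameters. We study how fast $q$ may grow with the sample size $n$, and how much a change of prior can help. We assume a correct logistic propensity model with strict overlap, bounded sub-Gaussian covariates, smooth singly robust estimating functions, and $q\le n^{1-c}$. Fitted log-odds are truncated outside the overlap region.

Under the Dirichlet process prior, coverage is asymptotically nominal if $q=o(\sqrt n)$, and in an explicit example only then. Multiplying the prior by a ratio of two information determinants restores nominal coverage whenever $q\le n^{3/4-c}$. The ratio involves neither the outcome nor the target, so one posterior serves all such targets without feedback.

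The exponent $3/4$ is sharp among outcome-free priors whose log-density relative to the Dirichlet process is asymptotically linear, with influence of order $q$. In our example, for every such prior, one of three standard targets has posterior error at least of order $(q/n)^2\gg n^{-1/2}$ once $q/n^{3/4}\to\infty$. The determinant prior attains this rate up to a factor $n^\epsilon$. The obstruction is the skewness of the Dirichlet weights.

## 1 Introduction

In an observational study, a causal effect is often targeted through an estimating equation that contains a fitted propensity score. Estimating the score reduces the asymptotic variance, even when the true score is known (Henmi and Eguchi, 2004). This, together with concern about confounding, encourages large propensity models.

The Linked Bayesian Bootstrap of Stephens et al. (2023) carries the variance reduction into Bayesian inference by using one set of Dirichlet weights in both stages. Sabbagh and Stephens (2026) prove that its credible intervals have nominal asymptotic coverage when the number $q$ of propensity parameters is fixed. They view it as a single non-parametric posterior, in which the outcome does not feed back on the propensity score. They apply it to G-estimation, inverse probability weighting (IPW) and the average treatment effect on the treated (ATT). We ask how large $q$ can be for one such posterior to serve all three targets.

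For point estimators, a bias of order $q/n$ creates a barrier at $q\asymp\sqrt n$ (Portnoy, 1988; Cattaneo, Jansson and Ma, 2019). Su et al. (2023) compute this bias for IPW with a logistic propensity score, and give a correction that is valid up to the exponent $2/3$. Lin et al. (2024) reach the same exponent for general Z-estimators with the jackknife. In other functional estimation problems, higher-order corrections permit almost linear dimension (Chang and Kuchibhotla, 2026). These methods correct each estimator separately, and do not produce a posterior. Bootstrap failures when $q\asymp n$ are studied by El Karoui and Purdom (2018).

We work with a correct logistic model, strict overlap, bounded sub-Gaussian covariates and $q\le n^{1-c}$, and we truncate extreme fitted log-odds. For smooth singly robust targets we prove the following.

1. The Dirichlet posterior carries twice the bias of the point estimator, so its threshold is $\sqrt n$. The work above leads one to expect this.
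2. One explicit prior cancels this bias for all these targets simultaneously. It gives nominal coverage for $q\le n^{3/4-c}$, with no sparsity and no outcome model.
3. No regular outcome-free prior (Definition 4.1) gives $\sqrt n$-consistent posteriors for all of G-estimation, IPW and the ATT, over bounded outcome regressions, when $q/n^{3/4}\to\infty$.

The second and third statements are the main results. Removing bias through a prior or penalty goes back to Hartigan (1965) and Firth (1993). Closest to our construction, Arellano and Bonhomme (2009) and Kosmidis and Lunardon (2024) combine the score variance and the Hessian, for panel likelihoods and for fixed-dimensional M-estimators respectively. Our prior is placed on the unknown distribution itself, and it corrects parameters that do not enter its definition.

Section 2 describes the procedure and the priors. Section 3 introduces the targets and an example. Section 4 states the results, and Section 5 discusses their scope. Technical assumptions and proofs are in the supplementary material.

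## 2 Bootstrap Methods and Tilted Dirichlet Priors

Let $O_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. with a law $P$ that may depend on $n$, where $X\in\mathbb R^q$ and $Z\in\{0,1\}$. Write $e=\operatorname{expit}$, and suppose that
$$P(Z=1\mid X)=e(\eta_0),\qquad \eta_0=h_0^\top X,\qquad |\eta_0|\le K .$$
We use the notation
$$\kappa=q/n,\qquad R=Z-e(\eta_0),\qquad \mathcal I=\mathbb E\{e'(\eta_0)XX^\top\}.$$
The derivatives $e'$ and $e''$ are evaluated at $\eta_0$ when no argument is shown.

### 2.1 The Linked Bayesian Bootstrap

Fix a smooth function $\chi$ with bounded derivatives, such that $|\chi|\le K+2$ and $\chi(\eta)=\eta$ for $|\eta|\le K+1$. Put
$$k(\eta)=e'\{\chi(\eta)\},\qquad j(z,\eta)=[z-e\{\chi(\eta)\}]^2,\qquad \psi(z,\eta)=z-\tfrac12-\int_0^\eta k .$$
Consider an estimating function $m(o;\theta,\eta)=m_1(o,\eta)-\theta m_2(o,\eta)$. For a distribution $F$, define $h(F)$ and $\theta(F)$ by
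$$\mathbb E_F\{X\psi(Z,h^\top X)\}=0,\qquad \mathbb E_F\, m\{O;\theta,\chi(h^\top X)\}=0. \tag{1}$$
If all fitted log-odds lie in $[-K-1,K+1]$, we say that the truncation is *inactive*. In that case (1) is ordinary logistic regression followed by the ordinary estimating equation.

For $w\in(0,\infty)^n$, let $F_w=\sum_iw_i\delta_{O_i}/\sum_iw_i$. The Linked Bayesian Bootstrap returns $\theta(F_w)$ for independent standard exponential $w_i$. The normalized weights are then Dirichlet$(1,\dots,1)$, as in Rubin (1981).

### 2.2 Changing the Prior

Let the prior on $F$ have a bounded positive density, proportional to $\pi(F)$, with respect to the Dirichlet process $\mathrm{DP}(\alpha)$. The posterior then has density proportional to $\pi(F)$ with respect to $\mathrm{DP}(\alpha+\sum_i\delta_{O_i})$. We work in the usual Bayesian bootstrap limit $|\alpha|\to0$. A posterior draw is therefore $\theta^*=\theta(F_w)$, where $w$ has the law
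$$\nu(dw)\propto\exp\Big\{f(w)-\sum_iw_i\Big\}\,dw,\qquad f(w)=\log\pi(F_w). \tag{2}$$

We call $\pi$ *outcome-free* if it depends on $F$ only through the law of $(X,Z)$. The posterior of $h$ then does not involve the outcomes, so there is no feedback.

Our construction compares the two forms of the Fisher information, as in the specification test of White (1982). Let
$$J(F)=\mathbb E_F[j\{Z,h(F)^\top X\}XX^\top],\qquad I(F)=\mathbb E_F[k\{h(F)^\top X\}XX^\top],$$
and, for real $s$,
$$\pi_s(F)=\left\{\frac{\det J(F)}{\det I(F)}\right\}^s. \tag{3}$$
We set $\pi_s(F)=1$ if $\mathbb E_FXX^\top$ is singular. These priors are outcome-free, and $|\log\pi_s|=O(q)$. The choice $s=0$ is the Dirichlet process. We call $\pi_1$ the *determinant prior*.

## 3 Targeting with Many Nuisance Parameters

### 3.1 Singly Robust Estimating Functions

Let $p(z\mid\eta)=e(\eta)^z\{1-e(\eta)\}^{1-z}$, and let $\theta_0=\theta(P)$. We call $m$ *singly robust* if, for almost every $x$,
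$$\sum_{z=0}^1p(z\mid\eta)\,\mathbb E\{m(O;\theta_0,\eta)\mid X=x,Z=z\}\quad\text{does not depend on }\eta. \tag{4}$$
With $e=e(\eta)$, the three examples of Sabbagh and Stephens (2026) are
$$(Y-\theta Z)(Z-e),\qquad \frac{ZY}{e}-\frac{(1-Z)Y}{1-e}-\theta,\qquad Z(Y-\theta)-\frac{(1-Z)Ye}{1-e}. \tag{5}$$
The second, IPW, always satisfies (4). The first and third, G-estimation and the ATT, satisfy it in the partially linear model $\mathbb E(Y\mid X,Z)=\theta_0Z+g_0(X)$, with $g_0$ arbitrary.

Evaluating $m$ and $m_2$ at the true parameters, define
$$\beta=\mathcal I^{-1}\mathbb E(mRX),\qquad\lambda=m-\beta^\top XR,\qquad M=\mathbb Em_2,\qquad\sigma^2=\mathbb E\lambda^2 .$$
For fixed $q$, the linked posterior is approximately $\mathcal N(\tilde\theta_n,V/n)$, where
$$\tilde\theta_n=\theta_0+\frac1{nM}\sum_i\lambda(O_i),\qquad V=\frac{\sigma^2}{M^2}.$$
For growing $q$ we also need
$$b=\mathbb E\{\lambda\,(R^2-e')\,X^\top\mathcal I^{-1}X\}=O(q). \tag{6}$$

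### 3.2 An Illustrative Design

Let $q\ge5$ and $X=(1,\xi_1,\dots,\xi_{q-1})^\top$, where the $\xi_l$ are independent uniform signs. Put
$$\eta_0=\tfrac12(\log 2)(2+\xi_1+\xi_2+\xi_3+\xi_4),\qquad g(X)=\frac{\xi_1\xi_2\xi_3\xi_4}{e'},\qquad H=\frac{\kappa}{\mathbb Ee'} .$$
The propensity score takes the values $1/3,\,1/2,\,2/3,\,4/5,\,8/9$, whose fourth difference is $1/45$. Since $e''=e'(1-2e)$,
$$\mathbb E(ge'')=-\frac1{360},\qquad \mathbb E\{ge'\,p_3(X)\}=0\ \text{ for every polynomial $p_3$ of degree at most }3. \tag{7}$$
The matrix $\mathcal I$ consists of a fixed $5\times5$ block and the block $(\mathbb Ee')\,\mathrm{Id}$. Hence
$$X^\top\mathcal I^{-1}X=nH+O(1). \tag{8}$$

## 4 Asymptotic Results

Unconditional probability statements refer to the joint law of the data and the weights. Assumption 1 requires overlap, bounded sub-Gaussian covariates and $q\le n^{1-c_0}$. Assumption 2 requires $m$ to be smooth, non-degenerate and singly robust.

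### 4.1 The Determinant Prior: Bayesian and Frequentist Duality

Sampling (2) exactly under $\pi_1$ is not necessary. The following linearized version has the same guarantees, and adds only one leverage calculation to the original algorithm.

**Algorithm 4.1** (Linked Bayesian Bootstrap with a linearized determinant prior).

1. At the empirical distribution $\mathbb P_n$, compute $\hat\eta_i=h(\mathbb P_n)^\top X_i$ and
$$d_i=n^{-1}\{j(Z_i,\hat\eta_i)X_i^\top J(\mathbb P_n)^{-1}X_i-k(\hat\eta_i)X_i^\top I(\mathbb P_n)^{-1}X_i\}.$$
2. For each draw, generate independent standard exponentials $\omega_i$ and set $w_i=\omega_i\exp(d_i)$.
3. Solve both equations in (1) with $F=F_w$, and output $\theta^*=\theta(F_w)$.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold. Fix $s$, and let $\theta^*$ be a posterior draw under $\pi_s$.*

*(a) For every $\epsilon>0$,*
$$\theta^*-\theta_0=\frac{(s-1)b}{nM}+o_P\big\{n^\epsilon(n^{-1/2}+\kappa^2)\big\}.$$

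*(b) If $q\le n^{3/4-c}$ for some $c>0$, then the truncation is inactive with probability tending to one, and*
$$\sup_t\left|\Pr\left[\sqrt{\frac nV}\left\{\theta^*-\tilde\theta_n-\frac{(s-1)b}{nM}\right\}\le t\ \Big|\ O_1,\dots,O_n\right]-\Phi(t)\right|\to0$$
*in probability.*

*(c) The output of Algorithm 4.1 satisfies (a) and (b) with $s=1$.*

In the range of part (b), the equal-tailed credible interval of level $2\Phi(z)-1$ therefore has coverage
$$\Phi\Big\{z-\frac{(s-1)b}{\sigma\sqrt n}\Big\}-\Phi\Big\{-z-\frac{(s-1)b}{\sigma\sqrt n}\Big\}+o(1). \tag{9}$$
For the determinant prior this is nominal, whatever the target and the outcome regression.

It is not obvious that one prior can correct many targets. A prior shifts a target through the covariance between their influence functions, whereas bias comes from the target's second derivative. Condition (4) ties the two together. Differentiating it twice shows that the bias of the point estimator is, to leading order, $-b/(2nM)$, which depends on the target only through its influence function $\lambda/M$. Reweighting adds the same bias again. Up to a linear combination of the propensity scores $XR$, the influence function of $\log\pi_1$ is $(R^2-e')X^\top\mathcal I^{-1}X$. The prior thus shifts every singly robust target by $b/(nM)$, and cancels both biases.

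### 4.2 The Threshold for the Dirichlet Process

**Corollary 4.2.** *Under Assumptions 1 and 2, the equal-tailed intervals of the Linked Bayesian Bootstrap have nominal asymptotic coverage if $q=o(\sqrt n)$.*

*Conversely, take the design of Section 3.2 with $q\le n^{1-c_0}$. Let $Y=g(X)+U$, with $U\sim\mathcal N(0,1)$ independent of $(X,Z)$, and use G-estimation. Then the coverage tends to the nominal level only if $q=o(\sqrt n)$, and it tends to zero if $q/\sqrt n\to\infty$.*

For $s=0$ the truncation is inactive with probability tending to one throughout $q\le n^{1-c_0}$, by Lemma S1. The corollary therefore applies to the algorithm of Sabbagh and Stephens (2026) without modification.

### 4.3 A Lower Bound for Regular Priors

One might hope to remove the next bias term by refining $\pi_1$. We show that this cannot be done for all three targets in (5) together.

For a function $\ell$ with $|\ell|\le1/2$, write $\ell_i=\ell(X_i,Z_i)$. Let $\mu_\ell$ be the law of independent exponential weights with rates $1-\ell_i$. Put
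$$D(w,w')^2=\sum_i\big(\sqrt{w_i'}-\sqrt{w_i}\big)^2,\qquad\mathcal W=\Big\{w:\sum_iw_iX_iX_i^\top\succeq c_1n\mathcal I\Big\},$$
where $c_1>0$ is the constant in Lemma S1. An event has *overwhelming probability* if its complement has probability $O(n^{-a})$ for every $a$.

**Definition 4.1.** A sequence of outcome-free priors is *regular at $P$* if there are $\gamma>0$ and non-random functions $\ell=\ell_n$ with $\sup|\ell|\le n^{o(1)}\kappa$ such that the following hold.

1. $|\log\pi|\le n^{1-\gamma}$.
2. For $w\sim\mu_\ell$, with overwhelming probability,
$$\Big|f(w')-f(w)-\sum_i(w_i'-w_i)\ell_i\Big|\le n^{-\gamma}\{n\kappa^2+D(w,w')^2\}\quad\text{for all }w'\in\mathcal W. \tag{10}$$

This is a differentiability condition in Hellinger distance. The influence function of $\log\pi$ is $n\ell$, and it may be of order one per propensity parameter. The curvature of $\log\pi$ must be smaller than that supplied by the data. Apart from its size, $\ell$ is arbitrary and may depend on $P$. Lemma S4 shows that every $\pi_s$ is regular, as is its product with a smooth prior factor on $h$.

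In the design of Section 3.2, consider three outcomes $Y^{(r)}=g_r(X)+U$, where $U\sim\mathcal N(0,1)$ is independent of $(X,Z)$ and
$$g_1=-2g\,(\cosh\eta_0+1+H),\qquad g_2=g\exp(\eta_0),\qquad g_3=-2g\sinh\eta_0. \tag{11}$$
Apply the $r$th estimating function in (5) to $Y^{(r)}$. Each $g_r$ is uniformly bounded, each true effect is zero, and Assumptions 1 and 2 hold for a fixed large $K$. An outcome-free prior gives the same law $\nu$ in all three problems. Let $\theta_1^*,\theta_2^*,\theta_3^*$ be the posterior draws obtained from one $w\sim\nu$.

**Theorem 4.3.** *In this example, suppose that $q/n^{3/4}\to\infty$ and $q\le n^{1-c_0}$. For every regular sequence of outcome-free priors, the targets defined by (1) satisfy*
$$\Pr\Big\{\max_{r=1,2,3}|\theta_r^*|\ge\frac1{100}\Big(\frac qn\Big)^2\Big\}\to1 .$$

Thus, with probability tending to one, one of the three posteriors puts mass at least $1/4$ at distance $\kappa^2/100\gg n^{-1/2}$ or more from the truth. Any 95% credible interval for that target either misses the truth or has at least this length. Theorem 4.1(a) shows that the determinant prior attains the rate $\kappa^2$ up to a factor $n^\epsilon$.

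The proof combines the three estimating equations into a statistic whose leading term does not depend on the prior. That term is proportional to $\mathbb E\omega^3-4=\mathbb E(\omega-1)^3=2$, for a standard exponential $\omega$. The same factor $2$ appears in the Edgeworth expansion discussed by Sabbagh and Stephens (2026, Section 4.4). For fixed $q$ it affects only second-order accuracy. Beyond $n^{3/4}$ it determines the rate of convergence.

## 5 Discussion

Under our assumptions, the dimension exponent of the Linked Bayesian Bootstrap is $1/2$. The best exponent over regular outcome-free priors is $3/4$. The improvement keeps the features that motivate the method: one posterior on $F$, one set of weights for both stages, and no feedback.

Theorem 4.3 is a limit on this type of posterior, and is not a minimax bound for estimation. It does not cover a different prior for each target, priors that use the outcomes, or priors supported on the logistic model. In its range it concerns the truncated functionals (1). It transfers to the untruncated ones for any regular prior under which the truncation is inactive with probability tending to one.

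We do not resolve the boundary region between $n^{3/4-o(1)}$ and $O(n^{3/4})$. All results are asymptotic, and we have not studied finite-sample performance.

## Supplementary Material

**Assumption 1 (Design).** For fixed $K,c_0>0$, we have $q\le n^{1-c_0}$, the logistic model holds, and $|\eta_0|\le K$. The matrix $\mathcal I$ is invertible. The vector $\tilde X=\mathcal I^{-1/2}X$ satisfies $|\tilde X|^2\le Kq$, and $\mathbb E\exp\{(v^\top\tilde X)^2/K\}\le2$ for all unit vectors $v$.

**Assumption 2 (Estimating function).** Condition (4) holds, and $M$ and $\sigma^2$ are at least $1/K$. On $|\eta|\le K+2$, the functions $m_1,m_2$ and their first four $\eta$-derivatives are bounded by an *envelope*. By this we mean a function of $O$, each of whose moments is bounded uniformly in $n$.

### Conventions

We write $\xi\prec r$, or $\xi=O_\prec(r)$, if for every $\epsilon>0$ we have $|\xi|\le n^\epsilon r$ with overwhelming probability. Such bounds are uniform in $i$, and in $w'$ and $t$ when these appear. For non-random $r\ge n^{-C}$, they pass to every $L^p$ norm if the moments of $\xi$ grow at most polynomially in $n$. We write $\xi=O_*(r)$ if $\xi=o_P(n^\epsilon r)$ for every $\epsilon>0$. The symbol $\lesssim$ hides constants. Norms are Euclidean or operator norms unless marked otherwise.

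By a linear change of coordinates we take $\mathcal I=\mathrm{Id}$, and write $x_i$ for the covariates. Sub-Gaussianity gives
$$x_i^\top v\prec|v|\quad\text{whenever $v$ is independent of $x_i$.} \tag{S1}$$

For weights $w$, put
$$h=h(F_w),\quad\delta=h-h_0,\quad\eta_i=x_i^\top h,\quad t_i=x_i^\top\delta,\quad S=n^{-1}\sum_iw_iR_ix_i .$$
Let $\psi_i,j_i,k_i$ be the values of $\psi,j,k$ at $(Z_i,\eta_i)$. Let $J=\sum_iw_ij_ix_ix_i^\top$ and $I=\sum_iw_ik_ix_ix_i^\top$. The quantities $h'$ and $\eta_i'$ correspond to other weights $w'$, while primes on functions denote $\eta$-derivatives. A superscript $(i)$ means that observation $i$ is deleted. If the design is singular, we set $h=h_0$.

A function $\phi(o,\eta)$ is *smooth* if $\phi(O,\eta_0)$, $\sup_\eta|\phi'|$ and $\sup_\eta|\phi''|$ are bounded by an envelope. We write $T_\phi(w)=\sum_iw_i\phi(O_i,\eta_i)$.

By *independent weights* we mean either $w\equiv1$, or $w\sim\mu_\ell$ for a non-random $\ell$ with $\sup|\ell|\prec\kappa$. In both cases the pairs $(O_i,w_i)$ are i.i.d. In the second case,
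$$\mathbb E(w_i^r\mid O_i)=r!+O_\prec(\kappa).\tag{S2}$$

We first analyze independent weights by leave-one-out arguments, in the manner of El Karoui et al. (2013). We then transfer the results to the posterior by a coupling.

### Independent Weights

**Lemma S1.** *There are $c_1,c>0$ such that independent standard exponentials satisfy $\sum_i\omega_ix_ix_i^\top\succeq4c_1n\,\mathrm{Id}$, except with probability $O\{\exp(-cn)\}$. For independent weights, the following hold, also after deleting one observation.*

*(a) $w_i\prec1$. With overwhelming probability, $w\in\mathcal W$, $\sum_iw_i\lesssim n$ and $|\sum_i(1+w_i)x_ix_i^\top|\lesssim n$.*

*(b) $|\delta|+|t_i|\prec\sqrt\kappa$, $\ \delta=S+O_\prec(\kappa)$, and $\delta-\delta^{(i)}\prec\sqrt q/n$.*

*(c) For smooth $\phi$, the averages $n^{-1}\sum_iw_i\phi(O_i,\eta_i)x_i$ and $n^{-1}\sum_iw_i\phi(O_i,\eta_i)x_ix_i^\top$ are within $O_\prec(\sqrt\kappa)$ of $\mathbb E\{\phi(O,\eta_0)X\}$ and $\mathbb E\{\phi(O,\eta_0)XX^\top\}$. Moreover,*
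$$n^{-1}T_\phi(w)=\mathbb E\phi(O,\eta_0)+O_\prec(\kappa+n^{-1/2}).$$

*(d) With $\Gamma_i=(I^{(i)})^{-1}$, we have $n\Gamma_i=\mathrm{Id}+O_\prec(\sqrt\kappa)$ and*
$$\delta-\delta^{(i)}=w_i\psi_i\Gamma_ix_i+O_\prec(\kappa\sqrt q/n).$$

*Proof.* We have $\mathbb EXX^\top\succeq4\,\mathrm{Id}$. By the Paley–Zygmund inequality, $\Pr(\omega\ge1,|v^\top X|\ge1)\ge8c_1$ for some $c_1>0$ and every unit vector $v$. These events form a class of VC dimension $O(q)$. By the Vapnik–Chervonenkis inequality, all their empirical frequencies exceed $4c_1$, except with probability $\exp(Cq\log n-c'n)$. This proves the first claim.

Next consider the averages in (c), with $\eta_i$ replaced by its true value. Truncate the scalar factors at $n^\epsilon$, and apply the scalar and matrix Bernstein inequalities (Tropp, 2012), using $|x_i|^2\le Kq$. The fluctuations are $O_\prec(\sqrt\kappa)$ for vectors and matrices, and $O_\prec(n^{-1/2})$ for scalars. By (S2), the weights change the means by $O_\prec(\kappa)$. This gives (a) and $S\prec\sqrt\kappa$. It also gives, for all $u\in\mathbb R^n$,
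$$\Big|\sum_iu_ix_i\Big|\lesssim\sqrt n\,|u|,\qquad\Big|\sum_iu_ix_ix_i^\top\Big|\lesssim n\max_i|u_i|. \tag{S3}$$

Since $k$ is bounded below, the map $h\mapsto-\sum_iw_i\psi(Z_i,x_i^\top h)x_i$ is strongly monotone with modulus of order $n$. Hence $|\delta|\lesssim|S|\prec\sqrt\kappa$, and likewise $\delta^{(i)}\prec\sqrt\kappa$. By (S1), $x_i^\top\delta^{(i)}\prec\sqrt\kappa$. The full score at $h^{(i)}$ consists of its $i$th term, which is $O_\prec(\sqrt q)$. Strong monotonicity now gives $\delta-\delta^{(i)}\prec\sqrt q/n$. Therefore $x_l^\top(\delta-\delta^{(i)})\prec\kappa$ for every $l$, and $t_i\prec\sqrt\kappa$.

The vector and matrix statements in (c) follow from (S3). The mean value theorem in the score equation gives $S=\{\mathrm{Id}+O_\prec(\sqrt\kappa)\}\delta$, which completes (b).

For the scalar statement, expand $\phi$ at the true log-odds. The quadratic remainder is $O_\prec(\kappa)$, and the linear term is $\mathbb E(\phi'X)^\top S+O_\prec(\kappa)$. Here $\mathbb E(\phi'X)^\top S$ is a scalar i.i.d. average with mean $O_\prec(\kappa)$.

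Finally, subtracting the score equations with and without observation $i$ gives
$$\{I^{(i)}+O_\prec(n\kappa)\}(\delta-\delta^{(i)})=w_i\psi_ix_i .$$
This proves (d). ∎

We say that a smooth $\phi$ has *size* $\rho\in[\kappa,1]$ if, for the independent weights under consideration,
$$\max_i|\phi(O_i,\eta_i)|+\Big|n^{-1}\sum_iw_i\phi'(O_i,\eta_i)x_i\Big|\prec\rho .$$

**Lemma S2.** *Let $w$ be independent weights. For $w'\in\mathcal W$, write $D=D(w,w')$ and $\Delta_i=\eta_i'-\eta_i$. With overwhelming probability, for all such $w'$,*
$$n|h'-h|^2+\sum_i(w_i+w_i')\Delta_i^2+\sum_i|w_i'-w_i||\Delta_i|\lesssim D^2. \tag{S4}$$
*If $\phi$ has size $\rho$, then*
$$T_\phi(w')-T_\phi(w)\prec\rho\sqrt n\,D+D^2. \tag{S5}$$
*If also $T_\phi$ and $T_\phi^{(i)}$ have polynomially bounded moments, then*
$$\{\operatorname{Var}T_\phi(w)\}^{1/2}\prec\rho\,(\sqrt n+n\kappa^{3/2}). \tag{S6}$$

*Proof.* By Lemma S1(b), we may assume that $|\psi_i|\le1$. Multiply both score equations by $h'-h$ and subtract. This gives
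$$\sum_iw_i'\Delta_i^2\lesssim\sum_i(w_i'-w_i)\psi_i\Delta_i\le\sum_i|w_i'-w_i||\Delta_i|\lesssim D\Big\{\sum_i(w_i+w_i')\Delta_i^2\Big\}^{1/2}.$$
Also $\sum_iw_i\Delta_i^2\lesssim n|h'-h|^2\lesssim\sum_iw_i'\Delta_i^2$. This proves (S4).

Taylor's theorem and (S4) give
$$T_\phi(w')-T_\phi(w)=\sum_i(w_i'-w_i)\phi(O_i,\eta_i)+\sum_iw_i\phi'(O_i,\eta_i)\Delta_i+O_\prec(D^2).$$
Since $\sum_i|w_i'-w_i|\lesssim\sqrt nD+D^2$, we obtain (S5).

For (S6), put $N_i=\sum_{l\ne i}w_l\phi'(O_l,\eta_l^{(i)})x_l$. By Lemma S1(b), $N_i\prec n\rho+\sqrt q\lesssim n\rho$. By Lemma S1(d),
$$T_\phi-T_\phi^{(i)}=w_i\phi(O_i,\eta_i)+w_i\psi_iN_i^\top\Gamma_ix_i+O_\prec(\rho\kappa\sqrt q+\kappa).$$
The vector $\Gamma_iN_i$ is independent of $x_i$. By (S1), the right side is therefore $O_\prec\{\rho(1+\kappa\sqrt q)\}$. The Efron–Stein inequality, $\operatorname{Var}T_\phi\le\sum_i\mathbb E(T_\phi-T_\phi^{(i)})^2$, gives (S6). ∎

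Extend $\lambda$ to a function of $\eta$ by
$$\lambda(o,\eta)=m\{o;\theta_0,\chi(\eta)\}-\beta^\top x\,\psi(z,\eta).$$
Since $|\beta|\lesssim1$, this function is smooth, and its third and fourth derivatives also have envelopes. Let $\lambda_i,\lambda_i',\dots$ denote values at the true log-odds. Define
$$\mathcal R(w)=\sum_iw_i\{\lambda(O_i,\eta_i)-\lambda_i\}.$$
The score equation gives the exact identity
$$\theta(F_w)-\theta_0=\frac{\sum_iw_i\lambda_i+\mathcal R(w)}{\sum_iw_im_2\{O_i,\chi(\eta_i)\}}. \tag{S7}$$

**Lemma S3.** *If $w\sim\mu_\ell$ and $\sup|\ell|\prec\kappa$, then $\mathcal R(w)=-b+O_*(\sqrt q+n\kappa^2)$. For $w\equiv1$, the same holds with $b/2$ in place of $b$. In both cases the function $\lambda(o,\eta)-\lambda(o,\eta_0)$ has size $\sqrt\kappa$.*

*Proof.* Near $\eta_0$, the function $\lambda$ satisfies (4), and $\partial_\eta p=(z-e)p$. Differentiating once and twice gives
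$$\mathbb E(\lambda'+\lambda R\mid X)=0,\qquad\mathbb E\{\lambda''+2\lambda'R+\lambda(R^2-e')\mid X\}=0. \tag{S8}$$
The choice of $\beta$ gives $\mathbb E(\lambda RX)=0$, so $\mathbb E(\lambda'X)=0$. The size claim follows from Lemma S1.

The terms of $\mathcal R$ involving $\psi(Z_i,\eta_i)$ cancel by the score equation, so $\mathcal R$ has polynomially bounded moments. By (S6), its standard deviation is $O_\prec(\sqrt q+n\kappa^2)$. It remains to find its mean.

Put $A_0=\mathbb E(\lambda''XX^\top)$ and
$$N=\frac1n\sum_iw_i\lambda_i'x_i,\qquad Q=N+A_0S,$$
$$A_1=\frac1n\sum_iw_i\lambda_i''x_ix_i^\top-A_0,\qquad A_2=\frac1n\sum_iw_ie_i'x_ix_i^\top-\mathrm{Id}.$$
Each of $S,N,Q,A_1,A_2$ is an i.i.d. average of order $O_\prec(\sqrt\kappa)$, with mean $O_\prec(\kappa)$. Also $x_i^\top S\prec\sqrt\kappa$, by separating the $i$th term and using (S1).

Expanding the score equation and using (S3),
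$$\delta=S-A_2S-\frac1{2n}\sum_iw_ie_i''(x_i^\top S)^2x_i+O_\prec(\kappa^{3/2}).$$
Substitution in the third-order expansion of $\mathcal R$ gives
$$\begin{aligned}\frac{\mathcal R}n={}&N^\top S+\tfrac12S^\top A_0S-Q^\top A_2S+\tfrac12S^\top A_1S\\&+\frac1n\sum_iw_i\big(\tfrac16\lambda_i'''x_i^\top S-\tfrac12e_i''x_i^\top Q\big)(x_i^\top S)^2+O_\prec(\kappa^2).\end{aligned}$$

Consider the third and fourth terms. Centering their three factors changes them by $O_\prec(\kappa^2)$. After centering, only products of three summands from the same observation have non-zero mean. Vector summands are $O_\prec(\sqrt q)$ and matrix summands are $O_\prec(q)$. The expectations are therefore $O_\prec(q^2/n^2)$.

In the last sum, condition on $(O_i,w_i)$. Each of $x_i^\top S$ and $x_i^\top Q$ is then a fixed term of order $O_\prec(\kappa)$, plus $n-1$ independent centered terms of order $O_\prec(\sqrt q/n)$. A product of three such factors has mean $O_\prec(\kappa^2+q^{3/2}/n^2)=O_\prec(\kappa^2)$.

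For the first two terms, (S2) gives
$$\mathbb E(N^\top S)=\frac2n\mathbb E(\lambda'R|X|^2)+O_\prec(\kappa^2),\qquad\mathbb E(S^\top A_0S)=\frac2n\operatorname{tr}A_0+O_\prec(\kappa^2).$$
By (S8),
$$\mathbb E\mathcal R=\mathbb E\{(2\lambda'R+\lambda'')|X|^2\}+O_\prec(n\kappa^2)=-b+O_\prec(n\kappa^2).$$
For $w\equiv1$, both factors $2/n$ become $1/n$. ∎

### Expansion of the Prior and Coupling

Let $f_1=\log\det J-\log\det I$, and let $v=-n^{-1}\mathbb E(e''|X|^2X)$, so that $|v|\lesssim\kappa$. Define
$$\ell^\circ=n^{-1}(R^2-e')|X|^2+RX^\top v,$$
$$d_i(w)=j_ix_i^\top J^{-1}x_i-k_ix_i^\top I^{-1}x_i,\qquad\hat\ell_i=d_i(w)+\psi_ix_i^\top v .$$

**Lemma S4.** *For independent weights $w$, there is a vector $G\prec n\kappa^{3/2}$, not depending on $w'$, such that for all $w'\in\mathcal W$,*
$$f_1(w')-f_1(w)=\sum_i(w_i'-w_i)\hat\ell_i+G^\top(h'-h)+O_\prec(\kappa D^2). \tag{S9}$$
*Moreover $\hat\ell_i-\ell_i^\circ\prec\kappa^{3/2}$, and hence*
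$$f_1(w')-f_1(w)-\sum_i(w_i'-w_i)\ell_i^\circ\prec\sqrt n\,\kappa^{3/2}D+\kappa D^2. \tag{S10}$$
*Both $\sum_iw_i\lambda_id_i(w)$ and $\sum_iw_i\lambda_i\hat\ell_i$ equal*
$$b+O_\prec(n\kappa^2+\sqrt n\,\kappa). \tag{S11}$$
*Every $\pi_s$ is regular. So is $\pi_s\exp[\Psi\{h(F)\}]$ if $\Psi$, its gradient and its Hessian are uniformly $O(q)$.*

*Proof.* Let $A=\sum_iy_i^2x_ix_i^\top$ have eigenvalues of order $n$, and let $A'=\sum_iy_i'^2x_ix_i^\top\succeq cn\,\mathrm{Id}$. We first show that
$$\log\det A'-\log\det A=\sum_i(y_i'^2-y_i^2)x_i^\top A^{-1}x_i+O(\kappa|y'-y|^2). \tag{S12}$$

Let $B_0$ and $B_1$ have rows $y_ix_i^\top A^{-1/2}$ and $(y_i'-y_i)x_i^\top A^{-1/2}$. Then $B_0^\top B_0=\mathrm{Id}$, and the Frobenius norm satisfies $\|B_1\|_F^2\lesssim\kappa|y'-y|^2$. Also
$$A^{-1/2}A'A^{-1/2}-\mathrm{Id}=(B_0^\top B_1+B_1^\top B_0)+B_1^\top B_1 .$$
In an orthonormal eigenbasis of the left side, write its eigenvalues as $\epsilon_l=a_l+a_l'$, using the diagonal entries of the two matrices on the right. Then $\sum_la_l^2\le4\|B_1\|_F^2$ and $\sum_l|a_l'|=\|B_1\|_F^2$. Since $1+\epsilon_l$ is bounded away from zero,
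$$|\log(1+\epsilon_l)-\epsilon_l|\lesssim\min(\epsilon_l^2,|\epsilon_l|)\le4a_l^2+2|a_l'|.$$
Summing over $l$ proves (S12).

Apply (S12) with $y_i^2=w_ij_i$, and then with $y_i^2=w_ik_i$. The functions $j$ and $k$ are bounded away from zero and infinity and have bounded derivatives, so (S4) gives $|y'-y|\lesssim D$. Taylor's theorem and (S4) then give
$$f_1(w')-f_1(w)=\sum_i(w_i'-w_i)d_i(w)+G_0^\top(h'-h)+O(\kappa D^2),$$
where
$$G_0=\sum_iw_i(j_i'x_i^\top J^{-1}x_i-k_i'x_i^\top I^{-1}x_i)x_i .$$
Here $j_i'$ and $k_i'$ are derivatives at $\eta_i$.

The same expansion of the score equation gives
$$I(h'-h)=\sum_i(w_i'-w_i)\psi_ix_i+\sum_ir_ix_i,\qquad\sum_i|r_i|\lesssim D^2 .$$
Multiply by $v^\top$ and use $x_i^\top v\prec\kappa$. This proves (S9) with $G=G_0-Iv$.

By Lemma S1(c), both $J/n$ and $I/n$ equal $\mathrm{Id}+O_\prec(\sqrt\kappa)$. Thus
$$d_i(w)=n^{-1}(R_i^2-e_i')|x_i|^2+O_\prec(\kappa^{3/2}), \tag{S13}$$
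and $\hat\ell_i-\ell_i^\circ\prec\kappa^{3/2}$. At the true log-odds, $\mathbb E(j'-k'\mid X)=-e''$. Hence Lemma S1(c) and (S3) show that both $G_0$ and $Iv$ equal $nv+O_\prec(n\kappa^{3/2})$. This bounds $G$, and (S10) follows from (S4).

For (S11), put $B=n^{-1}\sum_iw_i\lambda_ij_ix_ix_i^\top$ and $\bar B=\mathbb E(\lambda R^2XX^\top)$. In operator norm,
$$(J/n)^{-1}B=B-(J/n-\mathrm{Id})\bar B+O_\prec(\kappa).$$
Each of $\operatorname{tr}B$ and $\operatorname{tr}(J\bar B/n)$ is $q$ times a scalar average covered by Lemma S1(c). Taking traces gives
$$\sum_iw_i\lambda_ij_ix_i^\top J^{-1}x_i=\mathbb E(\lambda R^2|X|^2)+O_\prec\{q(\kappa+n^{-1/2})\}.$$
The same holds with $k,I,e'$ in place of $j,J,R^2$. The sum $\sum_iw_i\lambda_i\psi_ix_i^\top v$ is of the order of this remainder, by Lemma S1(c) and $\mathbb E(\lambda RX)=0$. This proves (S11).

For regularity, let $\ell$ be $s$ times the truncation of $\ell^\circ$ at $\pm\kappa\log n$. With overwhelming probability, $\ell_i=s\ell_i^\circ$ for all $i$. Since $\sqrt n\kappa^{3/2}D\le\sqrt\kappa\,(n\kappa^2+D^2)$, (S10) implies (10) for any $\gamma<c_0/2$.

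Finally, $\Psi(h')-\Psi(h)=\nabla\Psi(h)^\top(h'-h)+O(\kappa D^2)$. The same argument applies to this term, with $G_0=\nabla\Psi(h)$ and $v=\nabla\Psi(h_0)/n$. ∎

We use the inequality of Talagrand (1996). It states that a probability measure on Euclidean space can be coupled with the standard Gaussian measure so that the mean squared distance is at most twice its Kullback–Leibler divergence from that Gaussian.

**Lemma S5.** *For a regular prior, one can couple $w\sim\mu_\ell$ and $w'\sim\nu$, given the covariates and treatments, so that $\mathbb ED^2\lesssim n^{1-\gamma}\kappa^2$. For $\pi_s$, the coupling satisfies $\mathbb ED^2\prec n\kappa^3$. With overwhelming probability, $w'/4\in\mathcal W$ and $\sum_iw_i'\le2n$.*

*Proof.* The density of $\nu$ relative to independent standard exponentials is at most $\exp(2n^{1-\gamma})$. Lemma S1 therefore gives $w'/4\in\mathcal W$ with overwhelming probability. Since $f$ is scale invariant, $\sum_iw_i'$ has the Gamma$(n,1)$ distribution.

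We have $d\nu/d\mu_\ell\propto\exp(r)$, where $r(w)=f(w)-\sum_iw_i\ell_i$. Represent
$$w_i=\frac{|\zeta_i|^2}{2(1-\ell_i)},$$
with $\zeta_i$ standard Gaussian in $\mathbb R^2$, and lift $\nu$ to $\mathbb R^{2n}$ with the same density. Each $\sqrt{w_i}$ is a $1$-Lipschitz function of $\zeta_i$. Talagrand's and Jensen's inequalities give, conditionally on the data,
$$\mathbb ED^2\le2\{\mathbb E_\nu r-\log\mathbb E_{\mu_\ell}\exp(r)\}\le2\,\mathbb E\{r(w')-r(w)\}.$$
The optimal coupling can be chosen measurably (Villani, 2009, Corollary 5.22).

Now average over the data. Exceptional events contribute $O(n^{-10})$, because $r(w)$ and $r(w')$ have polynomially bounded moments. By (10),
$$\mathbb ED^2\le2n^{-\gamma}(n\kappa^2+\mathbb ED^2)+O(n^{-10}).$$
For $\pi_s$, (S10) gives, for every $\epsilon>0$,
$$\mathbb ED^2\le n^\epsilon\{\sqrt n\kappa^{3/2}(\mathbb ED^2)^{1/2}+\kappa\,\mathbb ED^2\}+O(n^{-10}).$$
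Since $\mathbb ED^2$ is finite, both claims follow. ∎

### Proof of Theorem 4.1

Take the coupling in Lemma S5, so that $\theta^*=\theta(F_{w'})$ and $D=O_*(\sqrt n\kappa^{3/2})$.

*Step 1: reduction to a linear statistic.* Lemma S3 and (S5) give
$$\mathcal R(w')=-b+O_*(\sqrt q+n\kappa^2).$$
By Lemma S1(c), and (S5) with $\rho=1$, the denominator in (S7) at $w'$ is $n\{M+O_*(\kappa+n^{-1/2})\}$. Put
$$L=n^{-1/2}\Big\{\sum_i(w_i'-1)\lambda_i-sb\Big\}.$$
Then
$$\theta^*-\theta_0=\frac{n^{-1}\sum_i\lambda_i+(s-1)b/n+L/\sqrt n+O_*(\sqrt q/n+\kappa^2)}{M+O_*(\kappa+n^{-1/2})}. \tag{S14}$$

The coupling is too coarse to determine the law of $L$. We use a change of variables along the influence function, a device familiar from Castillo and Rousseau (2015).

*Step 2: the prior along a path.* Define
$$(\tau_tw)_i=w_i\exp(t\lambda_i/\sqrt n),\qquad\vartheta_i=\exp(t\lambda_i/\sqrt n)-1 .$$
Let $\bar t=1+\sqrt n\kappa^2$, and consider $|t|\le2\bar t$. Put $w''=\tau_tw'$ and $h''=h(F_{w''})$. With overwhelming probability, $\max_i|\vartheta_i|\le1/2$ and $w''\in\mathcal W$. Also $D(w,w'')\prec D+|t|$.

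We claim that
$$n|h''-h'|\prec|t|(\sqrt q+D)+t^2. \tag{S15}$$
Write $\Delta_i=x_i^\top(h''-h')$ and $\Xi^2=\sum_iw_i'\Delta_i^2$. The score equations give
$$\Xi^2\lesssim\sum_i\vartheta_iw_i'\psi(Z_i,\eta_i')\Delta_i .$$
Decompose $w_i'\psi(Z_i,\eta_i')=w_iR_i+\sqrt{w_i'}\,u_i+\tilde u_i$, where
$$u_i=\sqrt{w_i'}\,\psi(Z_i,\eta_i')-\sqrt{w_i}\,R_i,\qquad\tilde u_i=\big(\sqrt{w_i'}-\sqrt{w_i}\big)\sqrt{w_i}\,R_i .$$
By (S4) and Lemma S1(b), $|u|+|\tilde u|\prec D+\sqrt q$. Since $\mathbb E(\lambda RX)=0$, Lemma S1(c) and (S3) give
$$\sum_i\vartheta_iw_iR_ix_i\prec|t|\sqrt q+t^2 .$$
Now use $|\Delta|\lesssim\sqrt n|h''-h'|\lesssim\Xi$ and $\vartheta_i\prec|t|/\sqrt n$. We obtain
$$\Xi^2\prec n^{-1/2}\{|t|(\sqrt q+D)+t^2\}\,\Xi,$$
which proves (S15).

Apply (S9) to the pairs $(w,w'')$ and $(w,w')$, and subtract:
$$f_1(w'')-f_1(w')=\sum_iw_i'\vartheta_i\hat\ell_i+G^\top(h''-h')+O_\prec\{\kappa(D^2+t^2)\}.$$
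In the sum, replacing $\vartheta_i$ by $t\lambda_i/\sqrt n$ costs $O_\prec(\kappa t^2)$. Replacing $w_i'$ by $w_i$ then costs $O_\prec(\kappa|t|D)$. By (S11) and (S15),
$$f_1(\tau_tw')-f_1(w')=\frac{tb}{\sqrt n}+O_\prec\{|t|(\sqrt n\kappa^2+\kappa)+\kappa(D^2+t^2)\}. \tag{S16}$$

*Step 3: proof of (a).* For any weight vector $u$, define
$$\Lambda(t,u)=\frac t{\sqrt n}\sum_i\lambda_i-\sum_iu_i\vartheta_i+s\{f_1(\tau_tu)-f_1(u)\}.$$
The first term is the log-Jacobian of $\tau_t$. Hence, for every measurable set $\mathcal G$,
$$\int_{\mathcal G}\exp\{\Lambda(t,u)\}\,\nu(du)=\nu(\tau_t\mathcal G). \tag{S17}$$

We have $n^{-1}\sum_iw_i'\lambda_i^2=\sigma^2+o_P(1)$. Thus (S16) gives, uniformly in $|t|\le2\bar t$,
$$\Lambda(t,w')=-tL-\tfrac12t^2\{\sigma^2+o_P(1)\}+O_*\{|t|(\sqrt n\kappa^2+\kappa)+n\kappa^4\}. \tag{S18}$$

By (S17) and Markov's inequality, $\Lambda(\bar t,w')$ and $\Lambda(-\bar t,w')$ are bounded above in probability. Therefore (S18) gives $L=O_*(\bar t)$. Substitution in (S14) proves (a).

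*Step 4: proof of (b).* Now $\sqrt n\kappa^2\le n^{-2c}$. By (S4) and Lemma S1(b),
$$\max_i|x_i^\top(h'-h_0)|\prec\sqrt\kappa\,(1+D)=O_*(\sqrt\kappa+\sqrt n\kappa^2).$$
So the truncation is inactive with probability tending to one.

Let $\mathcal G_r(\epsilon)$ be the set of $u$ for which some real $a$ satisfies
$$\sup_{|t|\le r}|\Lambda(t,u)+ta+t^2\sigma^2/2|\le\epsilon .$$
By (S18), there are $\epsilon_n\to0$ such that $\nu\{\mathcal G_2(\epsilon_n)\}\to1$ in probability. Put $\mathcal G=\mathcal G_1(2\epsilon_n)$. The identity
$$\Lambda(t',\tau_tu)=\Lambda(t+t',u)-\Lambda(t,u)$$
shows that $\mathcal G_2(\epsilon_n)\subset\tau_t\mathcal G$ for $|t|\le1$.

Define $a(u)=-\Lambda(1,u)-\sigma^2/2$. On $\mathcal G$, we have $|\Lambda(t,u)+ta(u)+t^2\sigma^2/2|\le4\epsilon_n$ for $|t|\le1$. By (S17), uniformly in $|t|\le1$,
$$\int_{\mathcal G}\exp\{-ta(u)\}\,\nu(du)=\exp(t^2\sigma^2/2)\{1+o_P(1)\}.$$

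Pass to subsequences along which $\sigma^2$ converges and this approximation holds almost surely. The continuity theorem for moment generating functions shows that $a(w')/\sigma$ is asymptotically standard normal given the data. By (S18), $a(w')-L=o_P(1)$. Together with (S14), this proves (b).

*Step 5: proof of (c).* The weights in Algorithm 4.1 are $w_i'=\omega_i\exp(d_i)$, where $d_i$ is $d_i(w)$ at $w\equiv1$. Couple them with $w_i=\omega_i/(1-\ell_i)$, where $\ell=n^{-1}(R^2-e')|X|^2$. By (S13), $D\prec\sqrt n\kappa^{3/2}$. Step 1 with $s=1$, and the truncation bound in Step 4, apply without change.

By (S11) with $w\equiv1$, we have $\sum_i\lambda_id_i=b+O_\prec(n\kappa^2+\sqrt n\kappa)$. A conditional variance calculation gives $\sum_i(\omega_i-1)\lambda_id_i=O_*(\sqrt n\kappa)$. Hence
$$L=n^{-1/2}\sum_i(\omega_i-1)\lambda_i+O_*(\kappa+\sqrt n\kappa^2).$$
Lyapunov's theorem, applied conditionally on the data, completes the proof. ∎

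### Proof of Corollary 4.2

By Lyapunov's theorem, $\sqrt{n/V}\,(\tilde\theta_n-\theta_0)$ is asymptotically standard normal. With Theorem 4.1(b), this gives (9). The first claim follows from $b=O(q)$.

In the example, (7) gives $\beta=0$ and $\lambda=YR$. Since $\mathbb E(R^3\mid X)=e''$, (7) and (8) give $b=-nH/360+O(1)$. Along subsequences with $q\le n^{2/3}$, both remaining claims follow from (9). Along subsequences with $q>n^{2/3}$, Theorem 4.1(a) gives $\theta^*=H\{1+o_P(1)\}/(360M)$. The credible interval then excludes $\theta_0=0$ with probability tending to one. ∎

### Proof of Theorem 4.3

When $\theta=0$, the three functions in (5) are $Yc_r(\eta)\{Z-e(\eta)\}$, where
$$c_1=1,\qquad c_2=2+2\cosh\eta,\qquad c_3=1+\exp(\eta).$$
The outcome regressions (11) were chosen so that
$$\sum_{r=1}^3g_rc_r(\eta)=g\,\{2\cosh(\eta-\eta_0)-2-2H\}.$$
We therefore study the bounded smooth function
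$$\phi(o,\eta)=g(x)\,[2\cosh\{\chi(\eta)-\eta_0\}-2-2H]\,[z-e\{\chi(\eta)\}].$$

Let $w\sim\mu_\ell$ and $w'\sim\nu$ be coupled as in Lemma S5. We will show that, whatever $\ell$ is,
$$T_\phi(w')=-\frac{nH^2}{180}+o_P(n\kappa^2). \tag{S19}$$

*Step 1: concentration.* By Lemma S1(b),
$$\phi(O_i,\eta_i)\prec\kappa,\qquad\phi'(O_i,\eta_i)=2g(x_i)R_it_i+O_\prec(\kappa).$$
Since $\mathbb E(gRXX^\top)=0$, Lemma S1(c) and (S3) show that $\phi$ has size $\kappa$. By (S5), (S6) and Lemma S5,
$$T_\phi(w')-\mathbb ET_\phi(w)=O_*(n^{1-\gamma/2}\kappa^2+\sqrt n\kappa+n\kappa^{5/2})=o_P(n\kappa^2).$$

*Step 2: the mean.* By symmetry, $\mathbb ET_\phi(w)=n\,\mathbb E\{w_1\phi(O_1,\eta_1)\}$. Drop the subscript $1$, and put
$$u=x^\top\delta^{(1)},\qquad H_1=x^\top\Gamma_1x,\qquad a=w[Z-e\{\chi(\eta)\}].$$
We restrict to the event that $|\delta^{(1)}|\le1$ and $|\Gamma_1|\le2/n$. It has overwhelming probability and depends only on the other observations. The remainders below are then valid in every $L^p$.

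Lemma S1 and (8) give
$$u\prec\sqrt\kappa,\qquad H_1=H+O_\prec(\kappa^{3/2}),\qquad t=u+aH_1+O_\prec(\kappa^2).$$
Expanding $e$ and $\cosh$, we obtain
$$a=w\{R-e'u-e'wRH-\tfrac12e''u^2\}+O_\prec(\kappa^{3/2}),$$
$$w\phi=g\,\{a(u^2-2H+u^4/12)+2a^2uH_1+a^3H^2\}+O_\prec(\kappa^{5/2}).$$

Let $\mathbb E_1$ integrate over $(Z,w)$, holding $x$ and the other observations fixed. Put $\varrho(x)=\mathbb E_1(wR)\prec\kappa$. We use (S2), together with $\mathbb E_1R=0$, $\mathbb E_1R^2=e'$ and $\mathbb E_1R^3=e''$. These give
$$\mathbb E_1a=\varrho-e'u-\tfrac12e''u^2+O_\prec(\kappa^{3/2}),$$
$$\mathbb E_1a^2=2e'+O_\prec(\kappa),\qquad\mathbb E_1a^3=6e''+O_\prec(\sqrt\kappa).$$
Consequently,
$$\begin{aligned}\mathbb E(w\phi)={}&\mathbb E\{g\varrho\,(u^2-2H)\}-\mathbb E\{ge'(u^3-2Hu-4uH_1)\}\\&+\mathbb E\{ge''(6H^2+Hu^2-\tfrac12u^4)\}+O_\prec(\kappa^{5/2}).\end{aligned} \tag{S20}$$

Given the other observations, $u$ is linear in $x$ and $H_1$ is quadratic in $x$. The second term of (S20) therefore vanishes by (7).

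Next, Lemma S1(b) and (S1) give
$$u=x^\top(S^{(1)}-\mathbb ES^{(1)})+O_\prec(\kappa).$$
Given $x$, the leading term is a sum of $n-1$ independent centered variables. Its variance is $2n^{-1}|x|^2\{1+O_\prec(\kappa)\}$, and its fourth cumulant is $O(q^2/n^3)$. By (8),
$$\mathbb E(u^2\mid x)=2H+O_\prec(\kappa^{3/2}),\qquad\mathbb E(u^4\mid x)=12H^2+O_\prec(\kappa^{5/2}).$$

The first term of (S20), which carries the effect of the prior, is thus $O_\prec(\kappa^{5/2})$. The third term is
$$(6+2-6)H^2\,\mathbb E(ge'')+O_\prec(\kappa^{5/2})=-\frac{H^2}{180}+O_\prec(\kappa^{5/2}).$$
Together with Step 1, this proves (S19).

*Step 3: the three targets.* Write each $\theta_r^*$ as the ratio of the weighted sums of $m_1$ and $m_2$ at $w'$. The three numerators add up to
$$T_\phi(w')+\sum_iw_i'B_iU_i,$$
where the $B_i$ are bounded functions of the covariates, treatments and weights.

The prior is outcome-free, so the $U_i$ are independent of these variables. The conditional variance of the last sum is at most a constant times
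$$\sum_iw_i'^2\le8\sum_iw_i^2+8D^4=O_P(n)+o_P(n^2\kappa^4).$$
This is $o_P(n^2\kappa^4)$, because $q/n^{3/4}\to\infty$.

By (S19), with probability tending to one, some numerator has absolute value at least $nH^2/600$. With probability tending to one, each denominator is positive and at most $\sum_iw_i'\le2n$. Since $H\ge4\kappa$, we conclude that $\max_r|\theta_r^*|\ge H^2/1200\ge\kappa^2/100$ with probability tending to one. ∎
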